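\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\ba}{\mathbf a}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\size}{\operatorname{size}}

\title{Contextual Dynamic Pricing When the Seller Sees the Price:\\
Local Differential Privacy and the $T^{5/9}$ Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual dynamic pricing by a firm that is not trusted with its consumers' features. Existing pricing policies with local differential privacy (LDP) compute the price on the consumer's device and rely on the firm never seeing it. A firm that collects payments does see it. We therefore let the firm observe every price and demand, and require the price and all other messages to be jointly $\epsilon$-LDP. Regret is measured against the best $\epsilon$-LDP pricing rule.

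For every fixed $\epsilon>0$ and dimension $d\ge2$, we show that the minimax regret over $T$ consumers is of order $T^{5/9}$, up to logarithmic factors. The upper bound covers generalized linear demand with smooth, single-peaked revenue and an unknown feature distribution. It needs no margin or density condition. The lower bound holds already for linear demand with known coefficients. The familiar $\sqrt T$ rate is lost because earning and learning draw on one privacy budget. It returns if learning has a separate budget or if the feature distribution is known.
\end{abstract}

{\small\noindent\textbf{Keywords}: Online learning, Differential privacy, Randomized response, Supermodularity, Minimax optimality.}

\section{Introduction}

Online sellers can tailor prices to individual consumers, and they learn how demand depends on consumer features while selling. These features are personal data. Local differential privacy (LDP) protects them from the seller itself: whatever leaves the consumer's device must have the same distribution, up to a factor $e^\epsilon$, under any two values of the features \citep{duchi}.

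\citet{zjy} determine the cost of this protection when demand follows a generalized linear model (GLM) with features $z_t\in\mathbb R^d$. Up to logarithmic factors, the minimax regret is $\sqrt{dT}$ without privacy and $d\sqrt T/\epsilon$ under LDP. Their formulation, which follows \citet{cmw}, privatizes the report that the device sends after each sale. The price is computed on the device from the raw features, and it is assumed not to reach the seller.

The privacy guarantee depends on this last assumption. Once the algorithm of \citet{zjy} stops exploring, the price is a deterministic function of $z_t$ that the seller knows. With one-hot features, a single invoice typically identifies $z_t$. This raises a basic question: \emph{how well can a firm learn to personalize prices privately if it sees its own transactions?}

In that setting the price itself must be private. The best private rule turns out to be a short price list, from which the device draws a price by randomized response. This rule uses the entire privacy budget. Any further question that the seller asks about $z_t$ must therefore be paid for with a worse price.

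To see the consequence, suppose that consumers are ordered on a line. Suppose also that $K$ two-price lists, with cut-offs spaced $1/K$ apart, are tied, except that one is better by $\Delta$. The seller has two ways to find it.
\begin{itemize}
\item It can sell with each list for $\Delta^{-2}$ rounds and compare revenues. The total regret is $K/\Delta$.
\item It can let consumers near a cut-off use their price as a signal. They form a fraction $1/K$ of the population and each costs $1/K$ in revenue. The signal has size $K\Delta$, so the total regret is $K\cdot K^{-2}\cdot(K\Delta)^{-2}$.
\end{itemize}
Both costs equal $K^5$ when $\Delta=K^{-4}$, while not searching costs $T\Delta$. The three balance at $K=T^{1/9}$, which suggests a regret of $T^{5/9}$. We prove that this is the minimax rate.

\subsection{Our contributions}

First, Section~\ref{sec:model} formulates dynamic pricing under LDP with visible prices. Regret against the unconstrained clairvoyant is then linear in $T$, so the benchmark is the best private rule. Building on \citet{ghazi}, we show that this rule is a price list whose length is bounded uniformly over feature distributions.

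Second, Section~\ref{sec:upper} gives an algorithm, List-LDP, with regret $\widetilde O(T^{5/9})$. Its only message is the position of the price in the current list. It rests on two structural facts. Near-optimal lists automatically leave few consumers nearly indifferent, so questioning those consumers is cheap. Also, revenue is supermodular in the list, so the search over lists is essentially one-dimensional.

Third, Section~\ref{sec:lower} proves a matching $\Omega(T^{5/9})$ lower bound. It applies to all sequentially interactive policies, with arbitrary messages before and after the purchase. To our knowledge, these are the first regret bounds for learning a pricing rule that is itself locally private. The results determine the exponent of $T$. We do not determine the optimal dependence on $d$ and $\epsilon$.

\medskip\noindent\textbf{Literature review}: The related work concerns private pricing and bandits, optimal private mechanisms, and quantization. We discuss it in Section~\ref{app:lit} of the supplement. Sections~\ref{app:model}--\ref{app:lower} contain all proofs.

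\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $a_+=\max(a,0)$, and $\|\cdot\|$ for the Euclidean norm. For vectors, $\vee$ and $\wedge$ act coordinatewise. A prime on a revenue function denotes a derivative in the price. Positive constants $c,C,T_0$ may change from line to line. They depend on $d$, $\epsilon$, the price range and the quantities in Assumptions~\ref{a:glm} and~\ref{a:peak}, which the seller knows. They do not depend on $T$, $\theta^*$ or the feature distribution. The notation $\widetilde O$ hides powers of $\log T$.

\section{Dynamic pricing under LDP with visible prices}\label{sec:model}

\subsection{Problem setup}

\textbf{Model setup}: Consumer $t\in[T]$ has features $z_t$, is offered a price $p_t\in[l,u]$, and responds with a demand $y_t$. For $\theta=(\alpha^\top,\beta^\top)^\top\in\mathbb R^{2d}$, let
\[
r_\theta(p,z)=p\,\psi'(z^\top\alpha-z^\top\beta\,p),
\]
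where $\psi$ is known. The true parameter is $\theta^*$. We write $r=r_{\theta^*}$ and $\bar r(p)=\E\,r(p,z)$.

\begin{ass}\label{a:glm}
(a) The $z_t$ are i.i.d.\ from an unknown distribution $P$ on $\mathcal Z\subseteq\{\|z\|\le1\}$, and $\lambda_{\min}(\E zz^\top)\ge\lambda_z>0$.
(b) The parameter $\theta^*$ lies in a known compact convex set $\Theta$.
(c) Given everything that precedes it, $y_t$ has a law that depends only on $(z_t,p_t)$. This law has mean $\psi'(z_t^\top\alpha^*-z_t^\top\beta^*p_t)$ and is $\sigma$-sub-Gaussian about its mean.
(d) The function $\psi$ is five times continuously differentiable, and $\psi''>0$.
\end{ass}

\begin{ass}\label{a:peak}
There are $m,\varsigma>0$ such that each $z\in\mathcal Z$ has an optimal price $p^*(z)\in\mathcal I:=[l+\varsigma,u-\varsigma]$ with
\[
\{p^*(z)-p\}\,r'(p,z)\ge m\{p^*(z)-p\}^2\qquad\text{for all }p\in[l,u].
\]
\end{ass}

Compared with \citet{zjy}, we require two more derivatives of $\psi$, and a single peak in place of a unique maximizer. Both hold for linear, logistic and exponential mean demand, provided that $z^\top\beta^*$ is positive and bounded away from zero and the optimal prices lie in $\mathcal I$.

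Throughout, $M\ge\max(m,1)$ bounds $|r_\theta|$ and the norms of its derivatives in $(p,\theta)$ up to order four. The bound is taken over $p\in[l,u]$, $\|z\|\le1$ and $\theta$ within distance one of $\Theta$.

\medskip\noindent\textbf{Pricing policies and privacy}: In round $t$, the seller uses its past records and its own randomness to choose two kernels $A_t$ and $Q_t$. The device draws a price and a message, $(p_t,w_t)\sim A_t(\cdot\mid z_t)$. After the demand is realized, it draws a second message $w_t'\sim Q_t(\cdot\mid z_t,p_t,w_t,y_t)$. The seller records $(p_t,w_t,y_t,w_t')$.

A kernel $K$ is $\epsilon$-LDP if $K(W\mid z)\le e^\epsilon K(W\mid z')$ for all $z,z'\in\mathcal Z$ and all measurable $W$.

\begin{defn}[$\epsilon$-LDP with visible prices]\label{def:ldp}
A policy belongs to $\Pi(\epsilon)$ if, in every round, for every history and every fixed value $y$, the kernel
\[
K_y(dp,dw,dw'\mid z)=A_t(dp,dw\mid z)\,Q_t(dw'\mid z,p,w,y)
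\]
is $\epsilon$-LDP.
\end{defn}

The demand is the consumer's own decision, and it is not privatized. The likelihood ratio of a full record under $z$ and $z'$ is at most $e^\epsilon$ times that of the demand at the given price. A seller who does not personalize already observes the latter. For logistic demand with index bounded by $B$, the full record is therefore $(\epsilon+B)$-LDP.

\medskip\noindent\textbf{Performance metric}: For a kernel $A$ whose output includes a price, let $V(A)=\E\int r(p,z)A(dp\mid z)$. Define
\[
V^*=\sup\{V(A):A\text{ is }\epsilon\text{-LDP}\},\qquad R_T=\sum_{t=1}^T\{V^*-V(A_t)\}.
\]
For policies in $\Pi(\epsilon)$, each summand lies in $[0,2M]$. Moreover, $\E R_T=TV^*-\E\sum_tp_ty_t$. The benchmark is thus a clairvoyant who knows $(P,\theta^*)$ and obeys the same privacy constraint.

\subsection{The optimal private pricing rule}

Put $\gamma=e^\epsilon-1$ and $\rho_k=\gamma/(k+\gamma)$. A \emph{list} is a vector of prices $\bp=(p_1\le\dots\le p_k)$. A \emph{selection rule} is a possibly randomized map $\iota:\mathcal Z\to[k]$. To \emph{sell with} $(\bp,\iota)$, the device draws an index $J$ by randomized response \citep{warner},
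\[
\mathbb P\{J=j\mid \iota(z)\}=\frac{1+\gamma\,\I\{\iota(z)=j\}}{k+\gamma},
\]
reveals $J$, and offers $p_J$. This is $\epsilon$-LDP. Its expected revenue is
\[
V(\bp,\iota)=\frac1{k+\gamma}\,\E\Big\{\sum_{j=1}^kr(p_j,z)+\gamma\,r(p_{\iota(z)},z)\Big\}.
\]
Let $V(\bp)=\max_\iota V(\bp,\iota)$, which is attained by selecting the most profitable price for each $z$. Define $V_\theta(\bp)$ in the same way from $r_\theta$. The \emph{gap} of a list is $G(\bp)=V^*-V(\bp)$. The gap $G(B)$ of a set of lists is the smallest gap in the set.

\begin{pro}\label{p:static}
Suppose Assumptions~\ref{a:glm} and~\ref{a:peak} hold. Then:
\begin{itemize}
\item[(i)] $\E\,r(p^*(z),z)-V^*\ge\frac m2e^{-\epsilon}\operatorname{Var}\{p^*(z)\}$;
\item[(ii)] $V^*-\bar r(p)\ge c\,\{\E|p^*(z)-p|\}^2$ for every $p\in\mathcal I$;
\item[(iii)] $V^*=V(\bp)$ for a list of at most $k_0$ prices in $\mathcal I$, where $k_0$ depends only on $\epsilon,m,M,\varsigma,l,u$.
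\end{itemize}
\end{pro}

Whenever optimal prices differ across consumers, part (i) rules out sublinear regret against the unconstrained clairvoyant. Part (ii) shows that private personalization still beats every uniform price. By part (iii), it suffices to search over short lists.

\section{An upper bound on the regret}\label{sec:upper}

\subsection{Three building blocks}

For a list $\bp$ and $j<k$, define the spacing and the average slope
\[
s_j=p_{j+1}-p_j,\qquad b_j^\theta(\bp,z)=\int_0^1r_\theta'(p_j+ts_j,z)\,dt .
\]
Then $r_\theta(p_{j+1},z)-r_\theta(p_j,z)=s_jb_j^\theta$. We write $b_j=b_j^{\theta^*}$. The plug-in selection rule is $\iota_\theta(z)=1+\#\{j:b_j^\theta(\bp,z)>0\}$.

When $|b_j|$ is small, the prices $p_j$ and $p_{j+1}$ earn nearly the same revenue, and we call the consumer nearly indifferent. The first building block says that a good list leaves few such consumers, whatever $P$ is.

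\begin{lem}\label{l:margin}
For every list $\bp$ of at most $k_0$ prices in $\mathcal I$ and every $t>0$,
\[
\sum_{j<k}s_j\,P\{|b_j(\bp,z)|\le t\}\le C\{t+\sqrt{G(\bp)}\}.
\]
\end{lem}

The second building block lets us avoid examining most lists.

\begin{lem}\label{l:super}
For lists of equal length, $V(\bp\vee\bq)+V(\bp\wedge\bq)\ge V(\bp)+V(\bq)$.
\end{lem}

The third uses the price as a message. Fix a list $\ba$, an index $j<k$, a set $Z\subseteq\mathcal Z$, and a function $g:\mathcal Z\to[-1,1]$ that vanishes outside $Z$. In a \emph{query at $(\ba,j,Z)$}, the seller announces a uniform random sign $\xi$. A device with $z\in Z$ selects $j+1$ with probability $\{1+\xi g(z)\}/2$, and selects $j$ otherwise. Other devices follow a default rule that ignores $\xi$. Randomized response is then applied as usual. This gives
\begin{equation}\label{eq:query}
\E[\xi\,\I\{J=j+1\}]=\tfrac12\rho_k\,\E g(z).
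\end{equation}
A query is cheap when the consumers in $Z$ are nearly indifferent.

\subsection{The List-LDP algorithm}

Set $h=T^{-1/9}$, $L=\lceil\log_2T\rceil$ and $H=13L$. Let $\mathcal L_k$ be the set of lists of $k$ prices from a finite grid of mesh at most $1/T$ in $\mathcal I$. The \emph{root} is $\bigcup_{k\le k_0}\mathcal L_k$.

Cover $\mathcal I$ by consecutive half-open intervals of length $h$, and let $n(p)$ be the index of the interval that contains $p$. A \emph{box of order $j\le k$} is a nonempty set
\[
B=\{\bp\in\mathcal L_k:\underline n_i\le n(p_i)\le\overline n_i\text{ for all }i\},\qquad\text{with }\underline n_i=\overline n_i\text{ for }i>j.
\]
Its size is $\size(B)=1+\sum_i(\overline n_i-\underline n_i)$. For $j\ge1$, its \emph{slices} are the boxes of order $j-1$ obtained by fixing $n(p_j)$. In particular, $\mathcal L_k$ is a box of order $k$ and size $O(1/h)$.

\begin{alg}[List-LDP]\label{alg:main}\
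\begin{itemize}
\item[a.] (Pilot) Use Lemma~\ref{l:pilot} to find $\theta_1,\dots,\theta_{4d}$ close to $\theta^*$ whose convex hull contains $\theta^*$. From then on, the default selection rule is $\iota_{\theta_1}$.
\item[b.] (Search) Run $\textsc{Solve}(\text{root},\Delta_*)$ with $\Delta_*=C_*H^{k_0+1}h^4$, where $C_*$ is a large constant.
\item[c.] (Commit) Sell with the returned list in all remaining rounds.
\end{itemize}
\end{alg}

We say that a list and a number \emph{solve} a set $B$ to accuracy $\eta$ if the list belongs to $B$, and both its value and the number are within $\eta$ of $\max_BV$.

\begin{alg}[$\textsc{Solve}(B,\Delta)$]\
\begin{itemize}
\item[a.] Split $B$ into candidates. These are the sets $\mathcal L_k$ for the root, the slices for a box of positive order, and the single lists for a box of order zero.
\item[b.] Let $\eta$ start at the smallest number $2^i\Delta/4\ge M$ with integer $i\ge0$, and halve it down to $\Delta/4$. For each $\eta$, run a \emph{pass}, described below, to solve every surviving candidate to accuracy $\eta$. Discard the candidates whose number is more than $2\eta$ below the largest.
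\item[c.] Return the largest number of the last pass and its list.
\end{itemize}
\end{alg}

\noindent\textbf{Pass at the root}. Call $\textsc{Solve}(\mathcal L_k,\eta/L)$ for each surviving $k$.

\medskip\noindent\textbf{Pass in a box of positive order}. Call \textsc{Solve} with accuracy $\eta/L$ on the median surviving slice, and let $\bq$ be the returned list. Restrict the lower slices to lists with $n(p_i)\le n(q_i)$ for all $i$. Restrict the higher slices to lists with $n(p_i)\ge n(q_i)$ for all $i$. Recurse on the two halves. The restrictions are lifted at the end of the pass.

\medskip\noindent\textbf{Pass in a box of order zero}. Let $\mathcal A$ be the set of surviving lists, and put $D=1+3k+4d$.
\begin{itemize}
\item[1.] Fix $\ba\in\mathcal A$. For $i\in[4d]$ and $j<k$, set $Z_{ij}=\{z:|b_j^{\theta_i}(\ba,z)|\le Mh\}$ and
\[
f_{ij}(p,p',z)=\{r_{\theta_i}(p',z)-r_{\theta_i}(p,z)\}_+\,\I\{z\in Z_{ij}\}.
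\]
Here $(p,p')$ ranges over the square formed by the two intervals that contain $a_j$ and $a_{j+1}$. Using queries at $(\ba,j,Z_{ij})$ and Lemma~\ref{l:release}, compute an estimate $\widehat f_{ij}$ of $\E f_{ij}$ with uniform error $\eta/(12Dk_0)$.
\item[2.] Let $\Phi(\bp)\in\mathbb R^D$ have the coordinates $1$; $p_j,p_j^2,p_j^3$ for $j\in[k]$; and $\sum_{j<k}\widehat f_{ij}(p_j,p_{j+1})$ for $i\in[4d]$. Choose at most $D$ lists $\bp^{(\ell)}\in\mathcal A$ such that every $\bp\in\mathcal A$ satisfies
\[
\Phi(\bp)=\sum_\ell c_\ell(\bp)\Phi(\bp^{(\ell)})\qquad\text{with }|c_\ell(\bp)|\le1.
\]
By Cramer's rule, a basis of maximal volume chosen from $\Phi(\mathcal A)$ has this property.
\item[3.] Sell with each $\bp^{(\ell)}$ for $\lceil CL/\eta^2\rceil$ rounds, and let $Y_\ell$ be its average revenue. Assign to each $\bp\in\mathcal A$ the number $\sum_\ell c_\ell(\bp)Y_\ell$.
\end{itemize}

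The last pass separates $V$ into two parts. The non-smooth part comes from consumers who switch prices inside the box, and it is learned from queries. The smooth part is a cubic polynomial up to an error of order $h^4$, and it is learned from sales.

\subsection{Regret upper bound of List-LDP}

\begin{thm}\label{t:upper}
Suppose Assumptions~\ref{a:glm} and~\ref{a:peak} hold, and let $\epsilon>0$. For all $T\ge T_0$, List-LDP belongs to $\Pi(\epsilon)$ and, with probability at least $1-1/T$,
\[
R_T\le C\,T^{5/9}\log^{2k_0+6}(T).
\]
The same bound holds for $\E R_T$.
\end{thm}

Up to logarithmic factors, the search visits $1/h$ boxes of order zero, and each costs $h^{-4}$. The commit phase costs $Th^4$. Both totals equal $T^{5/9}$. The next result identifies the source of the excess over $\sqrt T$.

\begin{pro}\label{p:sqrt}
Under the same assumptions, $\E R_T=\widetilde O(\sqrt T)$ is achievable in either of the following cases.
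\begin{itemize}
\item[(a)] The policy belongs to $\Pi(\epsilon)$ and knows $P$.
\item[(b)] In addition to its $\epsilon$-LDP price and index, each device may send a separate $\epsilon'$-LDP report, for a fixed $\epsilon'>0$.
\end{itemize}
\end{pro}

\section{Minimax lower bound on the regret}\label{sec:lower}

We now show that the exponent in Theorem~\ref{t:upper} cannot be improved.

\begin{thm}\label{t:lower}
Fix $\epsilon>0$ and $d\ge2$. There is a linear demand model with $\mathcal N(0,1)$ noise and a known parameter $\theta^*$, and a class $\mathcal P$ of feature distributions, such that Assumptions~\ref{a:glm} and~\ref{a:peak} hold with fixed constants and, for all $T\ge T_0$,
\[
\inf_{\pi\in\Pi(\epsilon)}\ \sup_{P\in\mathcal P}\ \E_P^\pi R_T\ge c\,T^{5/9}.
\]
\end{thm}

If prices were hidden, a seller who knew $\theta^*$ would have zero regret. With visible prices, it must still learn which list suits the population. That is a nonparametric problem even though the demand model is parametric.

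\medskip\noindent\textbf{Sketch of proof.} The full argument in Section~\ref{app:lower} has two components.
\begin{itemize}
\item[S1.] We construct a population for which about $T^{1/9}$ two-price lists are exactly optimal among all $\epsilon$-LDP rules. Its Lorenz curve is a polygon that touches an ellipse at these lists. A dual certificate charges regret to every output of a mechanism that departs from one of them.
\item[S2.] We perturb the population so that one list becomes slightly better, while the mass on each side of every optimal cut-off stays fixed. The same certificate then bounds the information about the perturbation, in all prices, messages and demands, in terms of the regret.
\end{itemize}

\section{Conclusion}

We studied locally private pricing by a seller that observes its transactions. One budget must then serve both personalization and learning, and the minimax regret is $T^{5/9}$ up to logarithmic factors. List-LDP is designed to establish this rate, and we have not tried to make its constants practical. Open questions include the sharp dependence on $d$ and $\epsilon$, a lower bound for each nonlinear link, and the rate for several products, where consumers no longer have single-peaked revenue on a line.

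\appendix
\bigskip\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Literature review}\label{app:lit}

\subsection{Differential privacy for pricing and bandits}

The closest works are \citet{zjy} and \citet{cmw}, whose LDP pricing policies do not privatize the price. The same convention applies to the action in LDP contextual bandits \citep{zheng,han,chenrakhlin,chenli,ma}. With a trusted seller, the price quoted to a consumer is likewise exempt from the constraint on that consumer's data \citep{csw}. \citet{shariff} show that privatizing the action forces linear regret against the unconstrained benchmark, and they weaken the privacy notion in response. Proposition~\ref{p:static}(i) is the pricing version of their observation. We keep the constraint and compare with the best rule that satisfies it.

\subsection{Optimal private mechanisms}

\citet{kairouz} describe optimal LDP channels through staircase patterns and a linear program. Our lower bound uses this representation and its dual. For a known prior on finitely many labels, \citet{ghazi} prove that randomized response on bins is the optimal way to privatize a regression label. Step 1 in the proof of Proposition~\ref{p:static}(iii) adapts their result, and we add the uniform bound on the number of bins. \citet{fallah} study price discrimination under a privacy mechanism in a static market.

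\subsection{Quantization and search}

Optimal quantizers put no mass on cell boundaries \citep{graf}. Lemma~\ref{l:margin} is a quantitative analogue for near-optimal lists. The lattice property behind Lemma~\ref{l:super}, and the divide-and-conquer search that it permits, are classical when values are observed exactly \citep{topkis,aggarwal,wu}. We also use successive elimination \citep{evendar}, barycentric spanners \citep{awerbuch}, elimination with approximate features \citep{lattimore}, and hierarchical LDP queries \citep{cormode}.

\section{Technical details in Section~\ref{sec:model}}\label{app:model}

Assumption~\ref{a:peak} gives $r'(p^*(z),z)=0$ and $r''(p^*(z),z)\le-m$. Hence
\begin{equation}\label{eq:basic}
m|p-p^*(z)|\le|r'(p,z)|\le M|p-p^*(z)|,\qquad r''(p,z)\le-\frac m2\ \text{ if }|p-p^*(z)|\le\frac m{2M}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:static}]
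(i) The loss from offering $p$ to $z$ is at least $\frac m2\{p-p^*(z)\}^2$. Fix any $z_0\in\mathcal Z$. For an $\epsilon$-LDP kernel $A$,
\[
\E\int\{p-p^*(z)\}^2A(dp\mid z)\ge e^{-\epsilon}\int\E\{p-p^*(z)\}^2A(dp\mid z_0)\ge e^{-\epsilon}\operatorname{Var}\{p^*(z)\}.
\]

(ii) For $0\le s\le\varsigma$, a Taylor expansion gives
\[
V((p-s,p+s))\ge\bar r(p)+\rho_2s\,\E|r'(p,z)|-Ms^2/2.
\]
Apply \eqref{eq:basic} and take $s$ to be a small constant times $\E|p^*(z)-p|$.

(iii) \textbf{Step 1: lists suffice.} Let $A$ be an $\epsilon$-LDP price kernel. Rounding prices to a fine grid preserves privacy and changes $V(A)$ arbitrarily little. We may therefore assume that $A$ uses finitely many prices.

Let $\mu(p)=\inf_zA(p\mid z)$, with total mass $|\mu|$. Privacy gives $A(\cdot\mid z)=\mu+\gamma\mu_z$ with $0\le\mu_z\le\mu$. Each $\mu_z$ has total mass $w=(1-|\mu|)/\gamma$. If $w=0$, then $V(A)\le\max\bar r$, which is the value of a one-price list.

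Otherwise, let $q:[0,|\mu|)\to[l,u]$ be the nondecreasing map that sends Lebesgue measure to $\mu$. For $t\in[0,w)$, let $\bp_t=(q(t),q(t+w),q(t+2w),\dots)$, and let $k_t$ be the length of this list.

Fix $z$. The step function $F(t)=r(q(t),z)$ is single-peaked. So there is a half-open interval $J_z$ of length $w$ on which $F$ is at least as large as anywhere outside it. Since $\mu_z\le\mu$ has mass $w$, and $J_z$ meets every residue class modulo $w$ exactly once,
\[
\int r(p,z)\,\mu_z(dp)\le\int_{J_z}F(t)\,dt\le\int_0^w\max_{p\in\bp_t}r(p,z)\,dt .
\]
Also $\int r(p,z)\mu(dp)=\int_0^w\sum_{p\in\bp_t}r(p,z)\,dt$. Therefore $V(A)\le\int_0^w(k_t+\gamma)V(\bp_t)\,dt$. The weights integrate to $|\mu|+\gamma w=1$, so $V^*$ is the supremum of $V(\bp)$ over lists.

\textbf{Step 2: the supremum is attained.} Moving a price to the nearest point of $\mathcal I$ decreases no revenue, so we may restrict attention to lists in $\mathcal I$. If $V^*=\max\bar r$, one price suffices. Otherwise, the bound $V(\bp)\le\max\bar r+2M\rho_k$ excludes all long lists, and compactness gives an optimal list $\bp$. Put $\bar p=\E p^*(z)$ and $\tau=\E|p^*(z)-\bar p|$. Here $\tau>0$, because $V^*>\max\bar r$.

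\textbf{Step 3: the list has range $O(\tau)$.} Hold an optimal rule $\iota$ fixed. The first-order condition in $p_k$ is $\E[(1+\gamma\I\{\iota(z)=k\})r'(p_k,z)]=0$. If $p_k\ge\bar p$, this and \eqref{eq:basic} give
\[
m(p_k-\bar p)\le m\E\{p_k-p^*(z)\}_+\le(1+\gamma)M\,\E\{p^*(z)-p_k\}_+\le(1+\gamma)M\tau .
\]
The same argument applies to $p_1$. Hence $p_k-p_1\le C\tau$.

\textbf{Step 4: the prices are separated.} Let $1<j<k$ and $g_j=\E\{\max_ir(p_i,z)-\max_{i\ne j}r(p_i,z)\}$. Deleting $p_j$ cannot raise the value, so
\[
(k+\gamma)V^*-\bar r(p_j)-\gamma g_j\le(k-1+\gamma)V^* .
\]
Thus $\gamma g_j\ge V^*-\bar r(p_j)\ge c\tau^2$, by (ii) and $\E|p^*(z)-p_j|\ge\tau/2$.

On the other hand, $r(p_j,z)$ exceeds the linear interpolation between its two neighbours by at most $\frac M2(p_j-p_{j-1})(p_{j+1}-p_j)$. So $g_j\le M(p_{j+1}-p_{j-1})^2$, and hence $p_{j+1}-p_{j-1}\ge c\tau$. Together with Step 3, this bounds $k$.
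\end{proof}

\section{Technical details in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Key technical results}

Suppose that $\|\theta-\theta^*\|$ is below a small constant. By \eqref{eq:basic}, $r_\theta'(\cdot,z)$ is positive to the left of $p^*(z)-m/(2M)$, negative to the right of $p^*(z)+m/(2M)$, and decreasing in between. Hence $\{j:b_j^\theta>0\}$ is an initial segment, $\iota_\theta$ selects a price that maximizes $r_\theta$, and
\begin{equation}\label{eq:chain}
(k+\gamma)V_\theta(\bp)=\E\Big\{\sum_{j\le k}r_\theta(p_j,z)+\gamma r_\theta(p_1,z)+\gamma\sum_{j<k}s_j(b_j^\theta)_+\Big\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:margin}]
First let $t\le t_0:=\min\{m\varsigma/8,\,m^2/(4M)\}$, and put $v=8t/m\le\varsigma$. Fix $z$ and $j$. Let $b(x)$ be the value of $b_j$ after every price is shifted by $x$. Then $|b''|\le M$.

We claim that $|b(0)|\le t$ implies $b'(0)\le-m/2$. If $p_j<p^*(z)<p_{j+1}$, then
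\[
b'(0)=\{r'(p_{j+1},z)-r'(p_j,z)\}/s_j\le-m.
\]
Otherwise $[p_j,p_{j+1}]$ lies on one side of $p^*(z)$. By \eqref{eq:basic}, it then lies within $2t/m\le m/(2M)$ of $p^*(z)$, where $r''\le-m/2$. This proves the claim.

We always have $b(v)_++b(-v)_+\ge2b(0)_+-Mv^2$. If $|b(0)|\le t$, the claim also gives $b(-v)\ge-t+mv/2-Mv^2=3t-Mv^2$. Therefore
\[
b(v)_++b(-v)_+-2b(0)_+\ge t\,\I\{|b(0)|\le t\}-Mv^2 .
\]
Shifting leaves the spacings $s_j$ unchanged, and the smooth terms in \eqref{eq:chain} have second differences of order $v^2$. Both shifted lists have value at most $V^*$. It follows that
\[
2G(\bp)\ge V(\bp+v)+V(\bp-v)-2V(\bp)\ge\rho_kt\sum_{j<k}s_jP\{|b_j|\le t\}-Ct^2 .
\]
Hence the sum in the lemma is at most $C\{t+G(\bp)/t\}$. This bound is trivial for $t>t_0$, since the sum is at most $u-l$. The sum increases with $t$, so applying the bound at $\max\{t,\sqrt{G(\bp)}\}$ completes the proof.
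\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:super}]
The pairs $(\bp,\bq)$ and $(\bp\vee\bq,\bp\wedge\bq)$ contain the same prices. It therefore suffices to treat the term
\[
\max_jr(p_j,z)=-M+\int_{-M}^M\I\{\bp\text{ has a price in }J_t\}\,dt,\qquad J_t=\{p:r(p,z)\ge t\}.
\]
Each $J_t$ is an interval. If one of $\bp,\bq$ meets $J_t$, so does one of $\bp\vee\bq,\bp\wedge\bq$.

Suppose that both meet it, say $p_i,q_j\in J_t$ with $i\le j$. Then $p_i\le p_i\vee q_i\le p_i\vee q_j$ and $p_i\wedge q_j\le p_j\wedge q_j\le q_j$. So $\bp\vee\bq$ and $\bp\wedge\bq$ both meet $J_t$. Integrating over $t$ and $z$ proves the lemma.
\end{proof}

The next lemma shows that parameter errors and queries have second-order effects at good lists.

\begin{lem}\label{l:second}
Let $\bp$ be a list of at most $k_0$ prices in $\mathcal I$, with gap $G$. Suppose that $\theta^*=\sum_iu_i\theta_i$ is a convex combination and $\|\theta_i-\theta^*\|\le\delta$, where $\delta$ is below a small constant.
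\begin{itemize}
\item[(i)] $0\le V(\bp)-V(\bp,\iota_{\theta_1})\le C\delta(\delta+\sqrt G)$.
\item[(ii)] $|V(\bp)-\sum_iu_iV_{\theta_i}(\bp)|\le C\delta(\delta+\sqrt G)$.
\item[(iii)] If $\delta\le h$, a query at $(\bp,j,\{z:|b_j^{\theta_i}(\bp,z)|\le Mh\})$ with default rule $\iota_{\theta_1}$ has regret at most $C(G+h^2)$.
\end{itemize}
\end{lem}

\begin{proof}
Call an index $\iota$ \emph{$t$-accurate} for $z$ if $b_j\ge-t$ for all $j<\iota$, and $b_j\le t$ for all $j\ge\iota$. For such an index,
\[
\max_jr(p_j,z)-r(p_\iota,z)=\sum_{j<\iota}s_j(-b_j)_++\sum_{j\ge\iota}s_j(b_j)_+\le t\sum_js_j\I\{|b_j|\le t\}.
\]
By Lemma~\ref{l:margin}, a rule that always selects a $t$-accurate index loses at most $Ct(t+\sqrt G)$ relative to $V(\bp)$.

(i) Since $|b_j^{\theta_i}-b_j|\le M\delta$, the index $\iota_{\theta_1}(z)$ is $M\delta$-accurate.

(ii) By Taylor's theorem, $\sum_iu_ir_{\theta_i}-r$ and $\sum_iu_ib_j^{\theta_i}-b_j$ are both $O(\delta^2)$. If $|b_j|>M\delta$, every $b_j^{\theta_i}$ has the sign of $b_j$. Consequently,
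\[
\Big|\sum_iu_i(b_j^{\theta_i})_+-(b_j)_+\Big|\le C\delta^2+M\delta\,\I\{|b_j|\le M\delta\}.
\]
Now apply \eqref{eq:chain} and Lemma~\ref{l:margin}.

(iii) On the query set, $|b_j|\le t:=2Mh$. Suppose that $\ell<j$ and $b_\ell<0$. Then $p^*(z)<p_{\ell+1}\le p_j$. By \eqref{eq:basic}, $p_j-p^*(z)\le t/m$, and so $b_\ell\ge-Mt/m$. Symmetrically, $b_\ell\le Mt/m$ for $\ell>j$. Thus both $j$ and $j+1$ are $Ch$-accurate on the query set. The default index is $Ch$-accurate elsewhere. The regret is at most $G+Ch(h+\sqrt G)\le C(G+h^2)$.
\end{proof}

\subsection{Estimation from prices and sales}

Every estimate below is built from averages over blocks of consecutive rounds. Given the past, a block has a fixed length $N$, and its terms are i.i.d.\ and sub-Gaussian with a constant parameter. Call its average \emph{accurate} if it is within $C\sqrt{L/N}$ of its mean. For large $C$, this fails with probability at most $T^{-2}$. At most $T$ blocks start within the horizon. So, with probability at least $1-1/T$, all completed averages are accurate.

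On this event, the first $T$ rounds are an initial segment of a run in which every average is accurate. The regret of each round is nonnegative, so it suffices to bound the regret of such a run. \emph{For the rest of this section, all averages are accurate and $T\ge T_0$.}

\begin{lem}\label{l:pilot}
In $O(L\sqrt T)$ rounds, the seller can find $\theta_1,\dots,\theta_{4d}$ whose convex hull contains $\theta^*$ and which satisfy $\|\theta_i-\theta^*\|\le\delta:=C\sqrt L\,T^{-1/4}$.
\end{lem}

\begin{proof}
Let $x_p=(z^\top,-pz^\top)^\top$ and
\[
F(\theta)=\sum_{p\in\{l,u\}}\E\{\psi(x_p^\top\theta)-\psi'(x_p^\top\theta^*)\,x_p^\top\theta\}.
\]
Then $\nabla F(\theta^*)=0$. By Assumption~\ref{a:glm}, $c_1I\preceq\nabla^2F\preceq c_2I$ on $\Theta$ for constants $c_1,c_2>0$.

Consider queries at $((l,u),1,\mathcal Z)$. In addition to \eqref{eq:query}, they satisfy
\[
\E[\xi y\,\I\{J=2\}]=\tfrac12\rho_2\E\{g(z)\psi'(x_u^\top\theta^*)\},\qquad
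\E[\xi y\,\I\{J=1\}]=-\tfrac12\rho_2\E\{g(z)\psi'(x_l^\top\theta^*)\}.
\]
Each coordinate of $\nabla F(\theta)$ is a bounded combination of such means, with known functions $g$. So $O(d)$ blocks of length $\lceil\sqrt T\rceil$ estimate $\nabla F(\theta)$ with error $C\sqrt L\,T^{-1/4}$.

The projected gradient map on $\Theta$ with step $1/c_2$ is a $(1-c_1/c_2)$-contraction that fixes $\theta^*$. After $O(L)$ steps with estimated gradients, it yields $\widehat\theta$ with $\|\widehat\theta-\theta^*\|_1\le\delta/2$. Take the $4d$ points $\widehat\theta\pm(\delta/2)e_i$, where $e_1,\dots,e_{2d}$ is the standard basis.
\end{proof}

\begin{lem}\label{l:release}
Let $f(p,p',z)$ be defined for $(p,p')$ in a square of side $h\le u-l$. Suppose that it is $M$-Lipschitz in each price and that $|f|\le Ch$. Suppose also that one round gives a bounded unbiased observation of $\E g$, for any linear combination $g$ of the functions $f(p,p',\cdot)$ with $|g|\le1$. Then, for $\eta\ge1/T$, $\E f$ can be estimated with uniform error $\eta$ in $O\{(1+h^2/\eta^2)L^4\}$ rounds.
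\end{lem}

\begin{proof}
At level $\ell$, divide the square into $4^\ell$ dyadic squares. Stop at the first level $\ell_*\ge0$ with $Mh2^{-\ell_*}\le\eta/2$. Then $\ell_*=O(L)$ and $4^{\ell_*}=O(1+h^2/\eta^2)$.

For each dyadic square, define its increment as the value of $f$ at its centre minus the value at its parent's centre. At level zero, use the value itself. An increment at level $\ell$ is bounded by $Ch2^{-\ell}$. Its mean can therefore be estimated with error $\eta/\{2(\ell_*+1)\}$ from $\lceil Ch^24^{-\ell}L^3/\eta^2\rceil$ rounds.

To estimate $\E f(p,p',z)$, add the estimated increments of the squares that contain $(p,p')$. The estimation errors contribute at most $\eta/2$, and so does the distance to the last centre. Summing the block lengths over all squares gives the stated number of rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

Assign order $k_0+1$ to the root. A call $\textsc{Solve}(B,\Delta)$ on a set of order $j$ is \emph{admissible} if
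\begin{equation}\label{eq:adm}
C_*H^jh^4\le\Delta\le2M\qquad\text{and}\qquad G(B)\le H^{k_0+1-j}\Delta .
\end{equation}

\begin{lem}\label{l:solve}
An admissible call on a box $B$ of order $j$ solves $B$ to accuracy $\Delta$. Its regret is at most $N_j\size(B)/\Delta$, where $N_j=C(8L^2)^jL^{k_0+6}$.
\end{lem}

\begin{proof}
\textbf{(I) Elimination.} Define the value of a candidate as the maximum of $V$ over it. Suppose that all earlier passes were correct. Then a best candidate has not been discarded. A survivor of the pass with accuracy $2\eta$ has value within $8\eta$ of the best. Hence,
\begin{equation}\label{eq:surv}
\text{at the start of the pass with accuracy $\eta$, each survivor has gap at most }G(B)+8\eta .
\end{equation}
This also holds for the first pass, because $|V|\le M\le\eta$ there. If the last pass is correct, the returned number and list are within $\Delta/4$ and $3\Delta/4$ of $\max_BV$, respectively.

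Note that $\Delta/4\le\eta\le2M$ and $\sum_\eta1/\eta\le8/\Delta$. It remains to show that each pass is correct and to bound its regret. We use induction on $j$.

\textbf{(II) Order zero: correctness.} Put $\Lambda=H^{k_0+2}$. By \eqref{eq:adm} and \eqref{eq:surv}, each $\bp\in\mathcal A$ has gap at most $\Lambda\eta$, and $\eta\ge C_*h^4/4$. Therefore $\delta^2\Lambda/\eta=\widetilde O(T^{-1/18})$. For $T\ge T_0$, the errors in Lemma~\ref{l:second}(i) and (ii) are thus at most $\eta/(12D)$ on $\mathcal A$.

For $\bp\in B$, we have $|b_j^{\theta_i}(\bp,z)-b_j^{\theta_i}(\ba,z)|\le Mh$. Outside $Z_{ij}$, the two slopes therefore have the same sign. This gives
\[
s_j\{b_j^{\theta_i}(\bp,z)\}_+=\{r_{\theta_i}(p_{j+1},z)-r_{\theta_i}(p_j,z)\}\,\I\{b_j^{\theta_i}(\ba,z)>Mh\}+f_{ij}(p_j,p_{j+1},z).
\]
The indicator does not depend on $\bp$. By \eqref{eq:chain}, the function $V_{\theta_i}(\bp)-\rho_k\sum_j\E f_{ij}(p_j,p_{j+1},z)$ is then a sum of univariate functions with bounded fourth derivatives. On $B$, it is within $Ch^4$ of a sum of univariate cubics. For large $C_*$, this error is at most $\eta/(12D)$.

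Now average over $i$ with the weights $u_i$, apply Lemma~\ref{l:second}(ii), and replace each $\E f_{ij}$ by $\widehat f_{ij}$. Lemma~\ref{l:release} applies here, because $f_{ij}$ vanishes outside $Z_{ij}$, is $M$-Lipschitz in each price, and is at most $(u-l)Mh$ at $(a_j,a_{j+1})$. We obtain a vector $\vartheta$ with
\[
|V(\bp)-\vartheta^\top\Phi(\bp)|\le\eta/(4D)\qquad\text{for all }\bp\in\mathcal A .
\]
By Lemma~\ref{l:second}(i) and the choice of block length, $|Y_\ell-V(\bp^{(\ell)})|\le\eta/(4D)$. Hence, for all $\bp\in\mathcal A$,
\[
\Big|\sum_\ell c_\ell(\bp)Y_\ell-V(\bp)\Big|\le(2D+1)\frac{\eta}{4D}\le\eta .
\]

\textbf{(III) Order zero: regret.} By Lemmas~\ref{l:release} and~\ref{l:second}(iii), the queries cost at most
\[
CL^4(1+h^2/\eta^2)(\Lambda\eta+h^2)\le C\Lambda L^4/\eta .
\]
The inequality uses $h^4\le C\eta$ and $\eta\le2M$. The sales cost at most $C(L/\eta^2)\Lambda\eta$. Summing over the passes gives the claim for $j=0$.

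\textbf{(IV) Positive order: correctness.} The recursion within a pass has depth at most $L$. We claim that, at depth $e\ge1$, each restricted slice is nonempty and its value has fallen by at most $(e-1)\eta/L$. This is trivial for $e=1$.

Suppose that it holds at depth $e$. By \eqref{eq:surv}, the restricted median slice has gap at most
\[
G(B)+9\eta\le(4H^{k_0+1-j}+9)\eta\le H^{k_0+2-j}\,\eta/L .
\]
Also $\eta/L\ge\Delta/(4L)\ge C_*H^{j-1}h^4$. The call on this slice is thus admissible. By induction, its list $\bq$ is within $\eta/L$ of the best list in the restricted slice.

Let $\bp$ be the best list of a lower slice under the current restrictions. Then $\bp\vee\bq$ lies in the restricted median slice. Moreover, $\bp\wedge\bq$ lies in the slice of $\bp$ and satisfies the new restriction. Lemma~\ref{l:super} gives
\[
V(\bp\wedge\bq)\ge V(\bp)+V(\bq)-V(\bp\vee\bq)\ge V(\bp)-\eta/L .
\]
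Higher slices are symmetric, and the claim follows. A slice handled at depth $e$ is therefore solved to accuracy $e\eta/L\le\eta$.

\textbf{(V) Positive order: regret.} Consider the slices handled at one depth, in increasing order. In each coordinate, the upper index bound of one slice is at most the lower index bound of the next. There are at most $\overline n_j-\underline n_j+1$ of them. Their sizes therefore sum to at most $\size(B)$.

A pass thus costs at most $L\cdot N_{j-1}\size(B)\,L/\eta$. Summing over the passes gives $8L^2N_{j-1}\size(B)/\Delta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
In every round, the device reveals only an index $J$ whose probabilities lie between $1/(k+\gamma)$ and $e^\epsilon/(k+\gamma)$. The price is a function of $J$. So the policy belongs to $\Pi(\epsilon)$, whether or not the averages are accurate.

The pilot costs $O(L\sqrt T)$. By Proposition~\ref{p:static}(iii), the root has gap at most $M/T\le\Delta_*$, so it satisfies \eqref{eq:adm}. Part (I) of the preceding proof applies to the root. As in part (IV), its calls satisfy \eqref{eq:adm} with $j=k_0$, and hence with any smaller order. By Lemma~\ref{l:solve}, the search costs at most
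\[
\sum_\eta\sum_{k\le k_0}N_k\size(\mathcal L_k)\frac L\eta\le\frac{CL^{3k_0+7}}{h\Delta_*}\le CL^{2k_0+6}h^{-5}.
\]
The returned list has gap at most $2\Delta_*$. By Lemma~\ref{l:second}(i), the commit phase costs at most $CT\Delta_*\le CL^{k_0+1}Th^4$. Finally, $h^{-5}=Th^4=T^{5/9}$. The event that some average is inaccurate adds at most $2M$ to the expected regret.
\end{proof}

\subsection{Proof of Proposition~\ref{p:sqrt}}

Run the pilot. Then run the elimination loop once on all single lists in the root, with $\Delta=C'\delta^2$ for a large constant $C'$, and commit to the result. In each pass, use steps 2 and 3 of the order-zero pass with the $D=4d$ features $\Phi(\bp)=(V_{\theta_i}(\bp))_{i\in[4d]}$.

In case (a), these features are known. In case (b), formula \eqref{eq:chain} expresses them through means of Lipschitz functions of at most two prices. The separate report gives a bounded unbiased observation of any $\E g$ with $|g|\le1$, by binary randomized response. Lemma~\ref{l:release} on $[l,u]^2$ then estimates the features with error $\eta/(12D)$ in $O(L^4/\eta^2)$ rounds. During these rounds, the seller sells with any surviving list.

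Survivors have gap at most $8\eta+M/T\le9\eta$. For large $C'$, the errors in Lemma~\ref{l:second}(i) and (ii) are at most $\eta/(12D)$. The last two displays of part (II) above then show that each pass is correct. A pass costs $O(L^4/\eta)$. The total regret is $O(L\sqrt T+L^4/\Delta+T\Delta)=O(L^3\sqrt T)$. \qed

\section{Technical details in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Lower bound construction}

\textbf{Demand.} Let $[l,u]=[3,7]$ and $z=(1,x,\chi)^\top/\sqrt d$. Here $x\in[-1,1]$, and $\chi$ is an independent uniform vector in $\{\pm1\}^{d-2}$. Let
\[
y=10+2x-p+\mathcal N(0,1).
\]
Let $\mathcal P$ consist of the laws with $\E x=0$ and $\E x^2\ge1/2$. Both assumptions hold, with $p^*(z)=5+x$, $m=2$, $\varsigma=1$ and $\lambda_z=1/(2d)$.

The demand does not depend on $\chi$, and averaging $K_y$ over $\chi$ preserves privacy. We may therefore regard $K_y$ as a kernel with input $x$.

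With $v=p-5$, the revenue is $25+10x+2vx-v^2$. The term $25+10x$ does not affect regret, so we take the revenue to be $2vx-v^2$.

\medskip\noindent\textbf{The base population.} Put $\zeta=1/(2+2\gamma)$ and $q_0=(1-\zeta)/2$. Then $\gamma\zeta\le1/2$, $\zeta\le1/2$ and $q_0\ge1/4$. Define the elliptical arc
\[
\mathcal E(q)=\frac\omega\gamma\sqrt{(1+\gamma q)(1+\gamma-\gamma q)},\qquad q\in[0,1],
\]
where $\omega\in(0,1)$ is determined by $\mathcal E(q_0)=q_0$. The arc is symmetric about $1/2$, and $\kappa\le-\mathcal E''\le C$ for a constant $\kappa>0$. On $[q_0,1-q_0]$, we have $\mathcal E\ge q_0$ and $|\mathcal E'|\le\omega\gamma\zeta/2\le\omega/4$.

Let $K=\lceil T^{1/9}\rceil$. In this section, $h=\zeta/K$. For $i\in[K]$, put
\[
q_i=q_0+ih,\qquad \bar x_i=\frac{\mathcal E(q_i)-\mathcal E(q_{i-1})}h,\qquad x_i^\pm=\bar x_i\pm\frac{\kappa h}8 .
\]
The law $P_0$ gives mass $q_0$ to each of the \emph{outer atoms} $\pm1$. It gives mass $h/2$ to each \emph{inner atom} $x_i^\pm$. We call $\{x_i^+,x_i^-\}$ the $i$th \emph{pair}.

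This law is symmetric about zero and belongs to $\mathcal P$. Since $\kappa h\le\bar x_i-\bar x_{i+1}\le Ch$, distinct inner atoms are at least $\kappa h/4$ apart. For $T\ge T_0$, they lie in $[-\omega/2,\omega/2]$.

For $0\le n\le2K$, let $U_n$ consist of the atom $1$ and the $n$ largest inner atoms. The sets $U_{2i}$ and their reflections $-U_{2i}$ are the \emph{threshold sets}. The complement of $U_{2i}$ is $-U_{2K-2i}$. For a set $S$ of atoms, let $\dist(S)$ be the smallest number of atoms in which $S$ differs from a threshold set.

\medskip\noindent\textbf{The alternatives.} Let $a=c_0h^3$, where the constant $c_0\le1/2$ is chosen later. For $i\in[K-1]$, let
\[
P_i=P_0+a\nu_i,\qquad \nu_i=\delta_{x_i^+}-\delta_{x_i^-}-\delta_{x_{i+1}^+}+\delta_{x_{i+1}^-},
\]
where $\delta_x$ is a point mass. The signed measure $\nu_i$ annihilates affine functions, so $P_i\in\mathcal P$. Write $V_i$ and $V_i^*$ for values under $P_i$, and $\nu[f]=\int f\,d\nu$.

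\subsection{A dual certificate}

Every $\epsilon$-LDP kernel $A$ on the atoms, with output $o$, can be written as
\begin{equation}\label{eq:stair}
A(do\mid x)=\sum_S\{1+\gamma\I_S(x)\}\,\mu(do,S),
\end{equation}
where $S$ ranges over sets of atoms and $\mu$ is a measure of total mass at most one \citep[cf.][]{kairouz}. To see this, write the densities of the kernel as $f_x(o)=\{1+\gamma t_x(o)\}\min_{x'}f_{x'}(o)$ with $t_x(o)\in[0,1]$. Then expand $t_x(o)=\int_0^1\I\{t_x(o)>t\}\,dt$.

\begin{lem}\label{l:dual}
We have $V_0^*=\omega^2$. If the output of $A$ includes a price and $\mu$ is as in \eqref{eq:stair}, then
\[
V_0^*-V_0(A)\ge ch^2\int\dist(S)\,d\mu .
\]
Moreover, $V_i^*\ge V_0^*+c_1ah$ for all $i\in[K-1]$, where $c_1>0$ does not depend on $c_0$.
\end{lem}

\begin{proof}
Let $\phi(x)=-\omega^2+(\omega^2/q_0)\I\{|x|=1\}$, so that $P_0[\phi]=\omega^2$. For a set $S$, put $W=1+\gamma P_0(S)$ and $X(S)=P_0[x\I_S]$. Let $n_S\in\{0,1,2\}$ be the number of outer atoms in $S$.

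For each $x$, we have $\int\{1+\gamma\I_S(x)\}\,d\mu=1$. Hence
\begin{equation}\label{eq:slack}
\omega^2-V_0(A)=\int\Gamma(v,S)\,d\mu,
\end{equation}
where
\[
\Gamma(v,S)=P_0[(\phi-2vx+v^2)(1+\gamma\I_S)]=Wv^2-2\gamma X(S)v+\omega^2(2+\gamma n_S-W).
\]
The minimizer in $v$ is $v_S=\gamma X(S)/W$. It is a weighted mean of $x$, so it lies in $[-1,1]$. The minimum is
\[
\Gamma(S)=\omega^2(2+\gamma n_S-W)-\gamma^2X(S)^2/W .
\]
We claim that $\Gamma(S)\ge ch^2\dist(S)$, and that $\Gamma(S)=0$ for threshold sets.

\emph{Case $n_S\ne1$.} Here $2+\gamma n_S-W\ge1/2$ and $\gamma|X(S)|\le\gamma\zeta\omega/2\le\omega/4$. So $\Gamma(S)\ge\omega^2/4$. This suffices, since $\dist(S)\le2K+2$.

\emph{Case $n_S=1$.} By symmetry, assume that $1\in S$. Let $S$ contain $n$ inner atoms, and put $q=P_0(S)=q_0+nh/2$. Then
\[
\Gamma(S)=\frac{\gamma^2}W\{\mathcal E(q)+X(S)\}\{\mathcal E(q)-X(S)\}.
\]
The first brace is at least $q_0$, because $X(S)\ge q_0-\zeta\omega/2\ge0$. For the second, compare $S$ with $U_n$. The spacing of the atoms gives
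\[
X(U_n)-X(S)\ge\frac{|S\triangle U_n|}2\cdot\frac h2\cdot\frac{\kappa h}4 .
\]
If $n=2i$, then $X(U_n)=\mathcal E(q)$ by telescoping. If $n=2i-1$, strong concavity gives
\[
X(U_n)=\frac{\mathcal E(q_{i-1})+\mathcal E(q_i)}2+\frac{\kappa h^2}{16}\le\mathcal E(q)-\frac{\kappa h^2}{16}.
\]
Since $\dist(S)\le|S\triangle U_n|+\I\{n\text{ is odd}\}$, the claim follows.

Let $U=U_{2i}$. Consider randomized response with the centred price $v_U$ selected on $U$, and $v_{U^c}$ selected on its complement. Its measure $\mu$ gives mass $1/(2+\gamma)$ to each of $(v_U,U)$ and $(v_{U^c},U^c)$. By \eqref{eq:slack}, its value under $P_0$ is $\omega^2$. Together with the claim, this proves the first two assertions.

Finally, $\nu_i[\I_U]=0$ and $\nu_i[x\I_U]=-\nu_i[x\I_{U^c}]=\kappa h/4$. Under $P_i$, the same rule therefore has value
\[
\omega^2+\frac{a\gamma}{2+\gamma}\cdot2(v_U-v_{U^c})\cdot\frac{\kappa h}4 .
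\]
Here $v_U\ge\gamma q_0/(1+\gamma)$ and $v_{U^c}<0$, which proves the last assertion.
\end{proof}

\subsection{Information and regret in one round}

\begin{lem}\label{l:info}
Consider one round of a policy in $\Pi(\epsilon)$, with price kernel $A$, and put $g=V_0^*-V_0(A)$. Let $\mathbb M_i$ be the law of the seller's record in this round under $P_i$. Then
\[
\sum_{i=1}^{K-1}|V_i(A)-V_0(A)|\le Ca\Big(\frac g{h^2}+h\Big),\qquad
\sum_{i=1}^{K-1}\mathrm{KL}(\mathbb M_0\,\|\,\mathbb M_i)\le Ca^2\Big(\frac g{h^2}+h^2\Big).
\]
\end{lem}

\begin{proof}
\textbf{(I) What one set can detect.} Define $e_i(S)$ as follows.
\begin{itemize}
\item If $S$ contains exactly one atom of pair $i$, or exactly one atom of pair $i+1$, then $e_i(S)=1$.
\item Otherwise, if $S$ contains exactly one of these two pairs, then $e_i(S)=h$.
\item In the remaining case, $e_i(S)=h^2$.
\end{itemize}
For a function $f$ on $[-1,1]$, let $\|f\|_*$ be the largest of the sup norms of $f$, $f'$ and $f''$. In the three cases, $\nu_i[f(1+\gamma\I_S)]$ is a bounded combination of values, of first differences, and of second differences of $f$ at scale $h$, respectively. Hence
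\begin{equ}{}\end{equ}%
\begin{equation}\label{eq:detect}
|\nu_i[f(1+\gamma\I_S)]|\le C\|f\|_*\,e_i(S).
\end{equation}
For a threshold set, $e_i=h$ for at most one $i$, and $e_i=h^2$ for all others. Changing the membership of one atom affects at most two of the $e_i$. Since $Kh\le1$,
\begin{equation}\label{eq:count}
\sum_ie_i(S)\le2\dist(S)+2h,\qquad\sum_ie_i(S)^2\le2\dist(S)+2h^2 .
\end{equation}

\textbf{(II) Representing the round.} Let $\varphi$ and $\bar\varphi$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,4)$. By Definition~\ref{def:ldp}, the kernel
\[
\widetilde A(do\mid x)=\bar\varphi(y)\,dy\,K_y(dp,dw,dw'\mid x),\qquad o=(p,w,y,w'),
\]
is $\epsilon$-LDP. Its price marginal is that of $A$. Let $\mu$ represent it as in \eqref{eq:stair}. Lemma~\ref{l:dual} gives $\int\dist(S)\,d\mu\le Cg/h^2$.

We have $V_i(A)-V_0(A)=a\int\nu_i[(2vx-v^2)(1+\gamma\I_S)]\,d\mu$. The first bound of the lemma now follows from \eqref{eq:detect} and \eqref{eq:count}.

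\textbf{(III) Divergence.} Given $x$, the true law of the record is $\ell_o(x)\widetilde A(do\mid x)$, where
\[
\ell_o(x)=\varphi(y-10-2x+p)/\bar\varphi(y).
\]
So $\mathbb M_i$ is the $o$-marginal of the probability measure $P_i[\ell_o(1+\gamma\I_S)]\,\mu(do,S)$. By data processing and $\mathrm{KL}\le\chi^2$,
\[
\mathrm{KL}(\mathbb M_0\,\|\,\mathbb M_i)\le\int\frac{a^2\,\nu_i[\ell_o(1+\gamma\I_S)]^2}{P_i[\ell_o(1+\gamma\I_S)]}\,d\mu
\le Ca^2\int\frac{\|\ell_o\|_*^2}{\min_x\ell_o(x)}\,e_i(S)^2\,d\mu .
\]
Since $x$ and $p$ are bounded, the last ratio is at most $C(1+y^4)\exp(-3y^2/8+C|y|)$. This is bounded uniformly in $y$. Summing over $i$ and using \eqref{eq:count} proves the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

Fix a policy in $\Pi(\epsilon)$. Let $\mathbb P_i$ be the law of the entire history under $P_i$, including the seller's randomness, and let $\E_i$ be its expectation. We have $Th^4\ge cT^{5/9}$. If $\E_0R_T\ge Th^4$, the theorem holds. So assume that $\E_0R_T<Th^4$.

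By the chain rule and Lemma~\ref{l:info},
\[
\frac1{K-1}\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{Ca^2}K\Big(\frac{\E_0R_T}{h^2}+Th^2\Big)\le\frac{Cc_0^2Th^8}K\le Cc_0^2 .
\]
Choose $c_0$ so that the right side is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is then at most $1/4$.

Let $D_i=\sum_t|V_i(A_t)-V_0(A_t)|$, which is a function of the history. Lemma~\ref{l:info} gives $\sum_i\E_0D_i\le CaTh$. By Markov's inequality, for $T\ge T_0$,
\[
\frac1{K-1}\sum_i\mathbb P_0(D_i>c_1ahT/2)\le\frac CK\le\frac14 .
\]
Hence there is an $i$ with $\mathbb P_i(D_i\le c_1ahT/2)\ge1/2$. On this event, Lemma~\ref{l:dual} shows that the regret under $P_i$ satisfies
\[
\sum_t\{V_i^*-V_i(A_t)\}\ge c_1ahT+\sum_t\{V_0^*-V_0(A_t)\}-D_i\ge c_1ahT/2 .
\]
The regret is always nonnegative. Therefore $\E_iR_T\ge c_0c_1Th^4/4\ge cT^{5/9}$. \qed

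\begin{rem}[Binary purchases]
The same proof applies when $y$ is Bernoulli with mean $(10+2x-p)/10$. Revenues are divided by ten. We take $\bar\varphi$ uniform on $\{0,1\}$, so that $\ell_o$ is affine in $x$ and bounded away from zero.
\end{rem}

\end{document}
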